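\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Lower bounds for computing the reliability of\\ $k$-out-of-$n$ systems with cold standby units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how cheaply one can evaluate a $k$-out-of-$n$ system with cold standby units when the lifetimes are independent, discrete and heterogeneous. For fixed $k\ge2$, a natural recursion finds the reliability at time $t$ using $O(t^k)$ states. We prove, without any complexity assumption, that the exponent $k$ cannot be lowered by subtraction-free formulas, nor by schemes that combine the units bilinearly along a tree: for every $\varepsilon>0$, a fixed number of standby units forces a cost of $t^{k-\varepsilon}$. For the expected lifetime of a series system, the optimal exponent of such schemes is $k-1$. When $k$ may grow, the reliability is computable in polynomial time if the standby units are identical, but is \#P-hard if two different geometric distributions alternate among them. For arbitrary standby distributions, even approximation within a factor of 2 is NP-hard. Finally, with one standby unit, finding the expected lifetime to high accuracy takes essentially quadratic time in the number of cycles, unless the orthogonal vectors conjecture fails.
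\end{abstract}

\begin{center}ACRONYMS\end{center}
\begin{tabular}{ll}
IID & independent and identically distributed\\
IFR & increasing failure rate (log-concave reliability function)\\
PMF & probability mass function
\end{tabular}

\begin{center}NOTATION\end{center}
\begin{tabular}{ll}
$n$, $r$ & numbers of active components and of standby units\\
$X_i$, $Z_j$ & lifetimes of the $i$th active component and the $j$th standby unit\\
$F_i$, $\bar F_i$, $p_i$ & distribution function, reliability function and PMF of $X_i$\\
$X_{i:n}$ & $i$th order statistic of $X_1,\ldots,X_n$\\
$T$ & lifetime of the system with all its standby units\\
$N$ & upper bound on the lifetimes of the units, where one is assumed\\
$ge(g)$ & geometric distribution with PMF $g(1-g)^z$, $z=0,1,\ldots$\\
$[x^j]f$ & coefficient of $x^j$ in the polynomial $f$
\end{tabular}

\section{Introduction}

A $k$-out-of-$n$ system needs $k$ working components out of $n$. Its life can be extended by cold standby units, which do not age while they wait and are switched on, one at a time, whenever the system would otherwise fail. Without standby units, the reliability of a system of independent heterogeneous components is found by a short recursion \cite{BH}.

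Dembi\'nska, Nikolov and Stoimenova \cite{DNS} treated one standby unit in discrete time. They wrote $P(T>t)$ as a sum of products of probabilities concerning single units, and $E\,T$ as a double sum over time. They also showed how to compute $E\,T$, and the three mean residual life functions considered in \cite{E}, with an error of at most a given $d>0$. They proposed systems with several standby units for further study. Such systems have been evaluated numerically on a time grid \cite{LXD} and by normal approximation \cite{WXA}, but we know of no lower bound on the cost of evaluating them.

The closest hardness results come from scheduling, since standby units take up positions as jobs from a list take up machines. Evaluating list policies for random jobs, with the sum of completion times as the cost, is \#P-hard \cite{MPUZ}, even on two machines \cite{Hw}. Hardness on a fixed number of machines depends on job lengths with many digits. Here lifetimes are counted in cycles, and a method that is polynomial in $t$ is regarded as efficient. Bringmann, D\"urr and W\k{e}grzycki \cite{BDW} obtained the exponents $k-1$ and $k$ for finding \emph{optimal} schedules on $k$ machines, assuming the strong exponential time hypothesis. In our problem nothing is optimized, and we use no form of the exponential time hypothesis (on its status see \cite{MIT}).

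Our aim is to determine how far the formulas and procedures of \cite{DNS} can be extended and accelerated. Section \ref{s2} gives upper bounds and defines two classes of methods, the first of which contains the reliability formula of \cite{DNS}. Section \ref{s3} contains the main result: for fixed $k$ and sufficiently many standby units, no method in either class lowers the exponent of the natural recursion. Section \ref{s4} concerns arbitrary algorithms and growing $k$, and shows that two geometric types of standby unit already make the problem \#P-hard. Section \ref{s5} returns to one standby unit and gives a conditional quadratic lower bound for $E\,T$. Examples and conclusions are in Sections \ref{s6} and \ref{s7}. Appendix \ref{A} constructs the system behind the main result, and Appendix \ref{B} contains the longer proofs.

Several of our tools are known. Passing to lowest-order terms and splitting a monotone computation into products go back to \cite{JS,V80}, and the rank argument to \cite{Ni}. That Vandermonde checks force large tree representations is familiar from coding theory \cite{KT}. Blocks of digits, and nearly equal job lengths that force a schedule to proceed in rounds, are used in \cite{BDW}. Permanents have long been known to describe heterogeneous order statistics \cite{VV}. The main new step is Lemma \ref{rigid}, in which the switching rule alone makes independent standby units act in unison.

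Throughout, $X_1,\ldots,X_n,Z_1,\ldots,Z_r$ are independent and take non-negative integer values, and the standby units are used in the order of their indices. The $k$ longest-lived active components define $k$ \emph{positions}, with initial values $X_{n-k+1:n},\ldots,X_{n:n}$. Then
\begin{equation}\label{rule}
\text{for } j=1,\ldots,r, \text{ the lifetime } Z_j \text{ is added to a position of smallest value,}
\end{equation}
and $T$ is the smallest value at the end. The way ties are broken does not affect $T$. For $r=1$ and $k\geq2$ we recover $T=\min(X_{n-k+1:n}+Z_1,X_{n-k+2:n})$, as in \cite{DNS}. The three mean residual life functions are
\begin{equation}\label{mrl}
E(T-t\,|\,T>t),\qquad E(T-t\,|\,X_{1:n}>t),\qquad E(T-t\,|\,X_{n-k+1:n}>t).
\end{equation}
If the active lifetimes are positive, each of them equals $E\,T$ at $t=0$.

\section{Distribution of $T$}\label{s2}

Replacing every lifetime, and the value of every position, by its minimum with $t+1$ does not change the event $\{T>t\}$. We may therefore take $N=t+1$ when computing $P(T>t)$. In the next two definitions $k,n,r,t,N$ are given, and the result must be correct for all distributions of the lifetimes.

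\begin{definition}
A \emph{subtraction-free formula} is a list of additions and multiplications whose last result is the required quantity. Each of the two arguments of an operation is a non-negative constant, the probability of an event concerning a single unit, or an earlier result. The \emph{length} of the formula is the number of operations.
\end{definition}

The formula for independent lifetimes in \cite[Theorem 2.1]{DNS} is of this kind. Since results can be reused, so are recursions that condition on one lifetime at a time.

\begin{definition}
A \emph{composition scheme} is a binary tree whose leaves are the $n+r$ units, in any order. A leaf carries the PMF of its unit. An inner node carries a real vector that is a bilinear function of the vectors of its two children, and the root carries the required quantity. The \emph{dimension} of the scheme is the largest length of a vector at an inner node.
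\end{definition}

This describes the universal generating function technique \cite{L}, with arbitrary composition operators and each unit used once, as well as Markov chains that read the units one by one. Negative coefficients are allowed, so the vectors may be transformed or compressed in any linear way.

\begin{proposition}\label{upper}
{\rm (a)} $P(T>t)$ has a composition scheme of dimension at most $(t+2)^k$. If each lifetime lies in a prescribed set of at most $s$ values, it also has a subtraction-free formula of length $O((n+r)s(t+2)^k)$.

{\rm (b)} If $n=k\ge2$ and the lifetimes are at most $N$, then $E\,T$ has a composition scheme of dimension at most $(N+1)^{k-1}+1$.
\end{proposition}

\begin{proof}
(a) Start from $k$ zeros, read $X_1,\ldots,X_n$ while keeping the $k$ largest numbers, and then apply (\ref{rule}). After truncation at $t+1$ there are at most $(t+2)^k$ states. Each state is a function of the previous state and one independent lifetime. Its PMF is therefore bilinear in their PMFs, and is found with one multiplication and one addition for each pair of a state and a value.

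(b) Form the joint PMF of $X_1,\ldots,X_{k-1}$. From $X_k$ on, carry the expectation of the smallest value and the joint PMF of the sorted differences between the other values and the smallest one. These differences never exceed $N$. The new differences and the increment of the smallest value depend only on the old differences and the new lifetime, so the update is bilinear.
\end{proof}

For identical standby units the exponent $k$ disappears. Order pairs lexicographically by $\prec$, and let $\varphi_u(y)=\sum_{j=0}^r P(\nu(u)=j)y^j$, where $\nu(u)$ is the least $j\ge0$ with $u+Z_1+\cdots+Z_j>t$ (infinite if there is none).

\begin{theorem}\label{iid}
If $Z_1,\ldots,Z_r$ are IID and the active lifetimes are truncated at $t+1$, then $P(T>t)$ equals
\[
\sum_{j=0}^r[x^{k-1}y^j]\sum_{i=1}^n\sum_{u=0}^{t+1}p_i(u)\varphi_u(y)\prod_{l\ne i}\Bigg(\sum_{v:\,(v,l)\prec(u,i)}p_l(v)+x\sum_{v:\,(v,l)\succ(u,i)}p_l(v)\varphi_v(y)\Bigg).
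\]
Hence it can be computed with a number of operations polynomial in $n$, $r$ and $t$.
\end{theorem}

\begin{proof}
Give each position its own supply of independent copies of $Z_1$. This does not change the distribution of $T$. As long as some position has value at most $t$, rule (\ref{rule}) serves such a position. Thus $T>t$ exactly when the numbers of units that the positions need in order to pass $t$ add up to at most $r$. Given the $X_i$, these numbers are independent, and for a position starting at $u$ the generating function is $\varphi_u$ up to degree $r$. Now sum over the value $(u,i)$ of the $k$th largest of the pairs $(X_l,l)$. The variable $x$ counts the larger pairs.
\end{proof}

Taking $r=1$ shows that the exponentially long sums over permutations in \cite{DNS} can be avoided for independent lifetimes.

\section{Lower bounds for fixed $k$}\label{s3}

\begin{theorem}\label{main}
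Let $k\ge2$ and $\ell\ge1$ be integers. There is $c_0=c_0(k,\ell)>0$ such that the following hold for all sufficiently large $t$ and $N$, all $n\ge k$ and all $r\ge k(3k\ell+1)$.
\begin{description}
\item[(a)] Every subtraction-free formula for $P(T>t)$ has length at least $c_0t^{k\ell/(\ell+2)}$. This is so even if it has to be correct only for lifetimes in certain prescribed sets of at most $t^{1/(\ell+2)}$ values.
\item[(b)] Every composition scheme for $P(T>t)$ has dimension at least $c_0t^{k\ell/(\ell+2)}$.
\item[(c)] Every composition scheme for $E\,T$, with lifetimes at most $N$, has dimension at least $c_0N^{(k-1)\ell/(\ell+2)}$.
\end{description}
\end{theorem}

As $\ell\to\infty$, these exponents tend to $k$, $k$ and $k-1$. So both dimension bounds of Proposition \ref{upper} have the smallest exponents that are valid for every fixed $r$. For the lifetimes in part (a), Proposition \ref{upper} gives a formula of length $O(t^{k+1/(\ell+2)})$ when $n$ and $r$ are fixed, so there too the upper and lower exponents meet in the limit.

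\begin{remark}
Theorem \ref{main} also applies to formulas and schemes that are required to be correct only for all IFR lifetimes. Indeed, correctness is a polynomial identity in the PMFs, and the IFR distributions on $\{0,\ldots,N\}$ contain a neighborhood of the uniform distribution.
\end{remark}

\begin{remark}\label{vss}
Theorem \ref{main} does not cover arbitrary algorithms, but the same construction gives a reduction. Fix $k\ge2$ and $0<\varepsilon<1$. Suppose that $P(T>t)$ can be found exactly in time $t^{k-\varepsilon}r^{O(1)}$ when $n=k$ and each lifetime is uniform on one or two points. Then, given $m$ vectors and a target in $\{0,\ldots,A\}^k$, the subsets summing to the target can be counted in time $A^{k-\varepsilon}m^{O(1)}$, against $O(mA^k)$ for dynamic programming. See the end of Appendix \ref{A}.
\end{remark}

\section{Standby units of different types}\label{s4}

Now $k$ is part of the input. Apart from the fixed geometric distributions below, each distribution is given by listing the rational probabilities of $0,1,\ldots,N$. Polynomial time means time polynomial in $n$, $r$, $t$, $N$, the number of digits of these probabilities and, if an error $d$ is allowed, $\log(1/d)$.

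Theorem \ref{iid} handles one type of standby unit, with any distribution. It does not extend to two types, even memoryless ones, unless all \#P problems can be solved in polynomial time.

\begin{theorem}\label{two}
Fix any rational numbers $0<g_2<g_1<1$. Consider series systems $(k=n)$ with arbitrary active distributions, in which $Z_j\sim ge(g_1)$ for odd $j$ and $Z_j\sim ge(g_2)$ for even $j$. Computing any one of $P(T>t)$, $E\,T$ and the functions in (\ref{mrl}), with an error of at most a given $d$, is \#P-hard under polynomial-time Turing reductions.
\end{theorem}

Simulation estimates $P(T>t)$ to within $d$, with any fixed confidence, in $O(d^{-2})$ runs. So Theorem \ref{two} is a statement about high accuracy. For rare events one wants a small relative error instead. With general standby distributions, even a crude guarantee of this kind is hard to obtain.

\begin{theorem}\label{approx}
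It is NP-hard to approximate $P(T>t)$ within a factor of $2$, and the same is true of $P(T\le t)$. This holds for series systems with constant active lifetimes and standby lifetimes that take at most two values each.
\end{theorem}

\section{Expected lifetime with one standby unit}\label{s5}

Let $r=1$ and $2\le k\le n$, and let all lifetimes be at most $N$. For $u\le t$ put
\[
K_j(u,t)=[x^j]\prod_{i=1}^n\big(F_i(u)+x\bar F_i(t)\big).
\]
This is the probability that $j$ of the $X_i$ exceed $t$ and the others are at most $u$. The event $\{T>t\}$ is obtained from $\{X_{n-k+2:n}>t\}$ by removing the outcomes with $X_{n-k+1:n}\le t-Z_1$. Summing over $t$ gives
\begin{equation}\label{double}
E\,T=E\,X_{n-k+2:n}-\sum_{0\le u\le t<N}P(Z_1=t-u)\,K_{k-1}(u,t).
\end{equation}
The mean of an order statistic needs only the values $K_j(t,t)$, and so costs $O(n^2N)$ operations. The double sum, a rearrangement of the one in \cite{DNS}, costs $O(n^2N^2)$. We show that this extra factor of $N$ is probably unavoidable.

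In the orthogonal vectors problem one is given two lists of $\nu$ vectors from $\{0,1\}^n$, and must decide whether some vector of the first list is orthogonal to some vector of the second \cite{W}. The \emph{orthogonal vectors conjecture}, in its weak (moderate-dimension) form \cite{GIKW}, says that for no $\varepsilon>0$ can this be done in time $\nu^{2-\varepsilon}n^{O(1)}$.

\begin{theorem}\label{one}
Let $r=1$ and let $\lambda$ bound the number of digits of the input probabilities. If the orthogonal vectors conjecture holds, then for no $\varepsilon>0$ can $E\,T$ be computed with error at most $d$, for all $2\le k\le n$, in time $N^{2-\varepsilon}(n+\lambda+\log(1/d))^{O(1)}$. This is so even if the active lifetimes are IFR and $Z_1$ is uniform on $\{0,\ldots,N\}$.
\end{theorem}

Adding 1 to all active lifetimes adds 1 to $T$ and makes them positive. So the quadratic bound also applies to the functions in (\ref{mrl}).

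\section{Illustrative examples}\label{s6}

The proof of Theorem \ref{iid} uses the fact that it does not matter which standby unit goes to which position. For different units it does matter. Let $k=n=2$ and $(X_1,X_2)=(0,1)$. Then $(Z_1,Z_2)=(2,1)$ gives $T=2$, whereas $(Z_1,Z_2)=(1,2)$ gives $T=1$. Table \ref{tab} lists some exponents that this dependence forces, according to Theorem \ref{main}.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\hline
$k$ & $\ell$ & $r$ & exponent for $P(T>t)$ & exponent for $E\,T$\\ \hline
3 & 4 & 111 & 2 & $4/3$\\
3 & 18 & 489 & 2.7 & 1.8\\
10 & 1 & 310 & $10/3$ & 3\\
10 & 18 & 5410 & 9 & 8.1\\ \hline
\end{tabular}
\caption{Lower bounds on the exponents of composition schemes}\label{tab}
\end{table}

Theorem \ref{two} applies to the standby distributions $ge(0.25)$ and $ge(0.10)$ used in the tables of \cite{DNS}. For these distributions and the $2\times2$ matrix of ones, its proof builds a 4-out-of-4 system with four standby units such that
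\[
P(T>64)=C\,\big(2+2(5/6)^{16}\big)\approx2.108\,C,
\]
where $C$ is the explicit constant in (\ref{perm}). The nearest integer to $P(T>64)/C$ is 2, the permanent of the matrix.

\section{Conclusions}\label{s7}

For independent discrete lifetimes, the reliability formula of \cite{DNS} can be replaced by one of polynomial size, which covers any number of identical standby units. For heterogeneous standby units, the exponent $k$ of the natural recursion cannot be lowered by subtraction-free formulas or by composition schemes. When $k$ grows, two geometric types already give a \#P-hard problem. We have not determined the exact exponent for a given small $r$. It also remains open whether Theorem \ref{two} holds when the active lifetimes are geometric as well.

\appendix
\bigskip
\noindent{\Large\bf Appendices}

\section{Properties of an auxiliary system}\label{A}

Let $k\ge2$, $m\ge1$, $D\ge2$ and $B\ge1$ be integers. Let $v_j=(v_{j,1},\ldots,v_{j,k})$, $j=1,\ldots,m$, be vectors of non-negative integers with $(D-1)\sum_jv_{j,i}\le B$ for each $i$. Put
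\[
W=2B+1,\qquad M=m^2DW,\qquad H=2k(m+1)M,\qquad L=mDH,
\]
\[
a_{j,i}=H+(m+1-j)W+v_{j,i}.
\]
Take $n=k$ and $X_i=iM$. The first $km$ standby units form $m$ \emph{rounds} of $k$ units, and the $i$th unit of round $j$ has lifetime
\[
Z_{j,i}=L+iM+\xi_{j,i}a_{j,i},
\]
where the $\xi_{j,i}\in\{0,\ldots,D-1\}$ are independent. Let $Y=(Y_1,\ldots,Y_k)$ list the values of the positions after round $m$ in increasing order. For $c\in\{0,\ldots,D-1\}^m$, write $\xi\equiv c$ if $\xi_{j,i}=c_j$ for all $i$ and $j$, and define $y(c)$ by
\[
y_i(c)=mL+i(m+1)M+\sum_{j=1}^mc_ja_{j,i},\qquad i=1,\ldots,k.
\]

Call $i$ the \emph{tag} of $X_i$ and of $Z_{j,i}$. A position that has received one unit in each of the rounds $1,\ldots,j$ has the value
\begin{equation}\label{digits}
jL+hH+\tau M+\alpha W+\sigma.
\end{equation}
Here $\tau$ is the sum of its $j+1$ tags, and $h$, $\alpha$, $\sigma$ are the sums of $\xi_{l,i}$, $(m+1-l)\xi_{l,i}$ and $v_{l,i}\xi_{l,i}$, respectively, over the standby units $(l,i)$ it has received. We have
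\begin{equation}\label{ranges}
0\le\sigma\le B<W,\quad 0\le\alpha<M/W,\quad 0\le\tau\le k(m+1)<H/M,\quad 0\le h<L/H.
\end{equation}
Thus (\ref{digits}) is an expansion in a mixed base, without carries.

\begin{lemma}\label{rounds}
In each round every position receives exactly one unit, and the positions are served in increasing order of their values. If $\xi\equiv c$, then $Y=y(c)$.
\end{lemma}

\begin{proof}
If the first claim holds for rounds $1,\ldots,j$, then by (\ref{ranges}) all values lie in $[jL,(j+1)L)$ after round $j$. A position served in the next round rises to at least $(j+1)L$, above all those still waiting. This proves the first claim by induction.

Let $\xi\equiv c$, and suppose that the position of $X_i$ has so far received only the tag $i$, for every $i$. Then all positions have the same $h$, so they are ordered by $\tau$. Hence the position of $X_i$ receives the tag $i$ again, and by induction $Y=y(c)$.
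\end{proof}

Conversely, the final values reveal whether the units have acted in unison.

\begin{lemma}\label{rigid}
Suppose that $Y_i=\gamma+i(m+1)M+b_i$ for $i=1,\ldots,k$, where $\gamma$ is an integer and $b_i\in\{0,\ldots,B\}$. Then $\xi\equiv c$ for some $c$.
\end{lemma}

\begin{proof}
Number the positions so that position $i$ ends with the value $Y_i$, and let $h_i,\tau_i,\alpha_i,\sigma_i$ be its final digits. Computing $Y_i-Y_1$ in two ways gives
\[
(h_i-h_1)H+\big(\tau_i-\tau_1-(i-1)(m+1)\big)M+(\alpha_i-\alpha_1)W+(\sigma_i-\sigma_1-b_i+b_1)=0.
\]
The last three brackets are smaller in absolute value than $H/M$, $M/W$ and $W$, respectively. Reducing modulo $W$, $M$ and $H$ in turn shows that all four brackets vanish.

Every $\tau_i$ lies between $m+1$ and $k(m+1)$, and $\tau_k-\tau_1=(k-1)(m+1)$. Hence $\tau_i=i(m+1)$ for all $i$. At the start, and in each round, the tags given to the positions form a permutation of $1,\ldots,k$. So position 1 always received the tag 1. Position 2 then always received a tag of at least 2, hence exactly 2, and so on. Thus position $i$ received $Z_{1,i},\ldots,Z_{m,i}$.

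Let $h_i(j)=\xi_{1,i}+\cdots+\xi_{j,i}$. For $j<m$, round $j+1$ served the positions in the order $1,\ldots,k$. Since $h$ is the leading digit after $jL$ in (\ref{digits}),
\[
h_1(j)\le h_2(j)\le\cdots\le h_k(j).
\]
For $j=m$ this holds with equalities, because $h_i=h_1$. But $\sum_{j=1}^mh_i(j)=\alpha_i$ does not depend on $i$. So all these inequalities are equalities, and $\xi_{j,i}$ does not depend on $i$.
\end{proof}

One more round lets us observe $Y$ through $T$. Let $t+1\ge(m+2)L$, and let $y$ be an integer vector with $mL\le y_i<(m+1)L$. For $e\in\{0,1\}^k$, append standby units with lifetimes $t+1-y_i-e_i$, $i=1,\ldots,k$, and denote the system lifetime by $T_e$. All lifetimes of units are then at most $t$. Write $|e|=e_1+\cdots+e_k$.

\begin{lemma}\label{read}
We have $T_e=t+1+\min_i(Y_i-y_i-e_i)$, and
\begin{align}
\sum_e(-1)^{|e|}\ind\{T_e>t\}&=\ind\{Y=y\},\label{read1}\\
\sum_e(-1)^{|e|}T_e&=\ind\{Y_1-y_1=\cdots=Y_k-y_k\}.\label{read2}
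\end{align}
\end{lemma}

\begin{proof}
The appended lifetimes are at least $L$, so, as in Lemma \ref{rounds}, the $i$th of them is added to $Y_i$. This gives the formula for $T_e$. For every integer $u$,
\[
\sum_e(-1)^{|e|}\ind\{T_e>t+u\}=\prod_i\big(\ind\{Y_i-y_i\ge u\}-\ind\{Y_i-y_i\ge u+1\}\big)=\prod_i\ind\{Y_i-y_i=u\}.
\]
Taking $u=0$ gives (\ref{read1}). Summing over $u\ge-t$ gives (\ref{read2}), since $|Y_i-y_i|<L\le t$.
\end{proof}

Finally, let $D=2$ and $b\in\{0,\ldots,B\}^k$. For $0\le s\le m$ and $0\le w\le m^2$, put
\begin{equation}\label{target}
y^{s,w}_i=mL+sH+i(m+1)M+wW+b_i.
\end{equation}
By Lemmas \ref{rounds} and \ref{rigid} and the uniqueness of digits, $Y=y^{s,w}$ if and only if $\xi\equiv c$ for some $c$ with
\begin{equation}\label{subset}
\sum_jc_j=s,\qquad\sum_j(m+1-j)c_j=w,\qquad\sum_jc_jv_j=b.
\end{equation}
For uniform $\xi_{j,i}$, the equation $\sum_jc_jv_j=b$ therefore has $2^{km}\sum_{s,w}P(Y=y^{s,w})$ solutions in $\{0,1\}^m$. Taking $B=mA$ and $t=(m+2)L-1=O(m^6A)$, and using (\ref{read1}), we obtain Remark \ref{vss}.

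\section{Proofs}\label{B}

\noindent{\it Proof of Theorem \ref{main}:}
Put $m=3k\ell$. Giving lifetime 0 to the surplus units, we may use the system of Appendix \ref{A}, which has $n=k$ and $r=k(m+1)$. Let $\kappa=k$ in parts (a) and (b). In part (c), let $\kappa=k-1$ and $t=N$. Put $\mu=\kappa\ell$.

\medskip
\emph{Step 1: choice of the vectors.} Let $\beta=m^{k\ell}D$, $B=\beta^\ell$ and
\[
v_{j,i}=\sum_{u=0}^{\ell-1}j^{(i-1)\ell+u}\beta^u\quad(i\le\kappa),\qquad v_{j,i}=0\quad(i>\kappa).
\]
For $c\in\{0,\ldots,D-1\}^m$, the power sums $\Psi_u(c)=\sum_jc_jj^u$, $0\le u<\mu$, are smaller than $\beta$. They are therefore the base-$\beta$ digits of the first $\kappa$ coordinates of $\sum_jc_jv_j$. In particular, $(D-1)\sum_jv_{j,i}\le B$.

We have $D^{\ell+2}\le L=O(D^{\ell+2})$, where here and below the implied constants depend only on $k$ and $\ell$. Take the largest $D$ with $(m+2)L\le t+1$. Then $D=\Theta(t^{1/(\ell+2)})$ and $D\le t^{1/(\ell+2)}$.

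Let $\mathcal C$ be a largest class of vectors $c$ sharing the same $\Psi_0,\ldots,\Psi_{\mu-1}$, so that $|\mathcal C|\ge D^m/\beta^\mu$. Choose $c^*\in\mathcal C$ and set $y=y(c^*)$. We claim that
\begin{equation}\label{event}
\{\xi\equiv c\text{ for some }c\in\mathcal C\}=
\begin{cases}\{Y=y\}&\text{if }\kappa=k,\\
\{Y_1-y_1=\cdots=Y_k-y_k\}&\text{if }\kappa=k-1.\end{cases}
\end{equation}
By Lemma \ref{rigid}, either event on the right implies $\xi\equiv c$ for some $c$. By Lemma \ref{rounds}, it remains to compare $y(c)$ with $y(c^*)$. If $\kappa=k$, the digits of $y(c)$ determine the power sums. The converse also holds, because $\mu\ge2$ and the digits $h$ and $\alpha$ are functions of $\Psi_0$ and $\Psi_1$. If $\kappa=k-1$, the coordinates of $y(c)-y(c^*)$ are equal exactly when those of $\sum_j(c_j-c_j^*)v_j$ are equal. The last coordinate of the latter vector is 0, so this means that $c\in\mathcal C$.

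\medskip
\emph{Step 2: product sets in $\mathcal C$ are small.} Call $J\subset\{1,\ldots,m\}$ \emph{balanced} if $m/3\le|J|\le2m/3$. Split $c$ into its parts $c'$ on $J$ and $c''$ off $J$, and consider the matrix with entries $\ind\{(c',c'')\in\mathcal C\}$. Apart from zero rows and columns, it is a direct sum of blocks of ones, one for each vector of power sums of $c'$ that occurs in $\mathcal C$.

A Vandermonde matrix with distinct nodes is invertible, and $|J|\ge\mu$. So the power sums of $c'$, together with any $|J|-\mu$ of its coordinates, determine $c'$. The same holds for $c''$, with $m-|J|$ in place of $|J|$. Hence each block, and so each product set contained in $\mathcal C$, has at most $D^{m-2\mu}$ elements. Put
\[
\Gamma=\frac{|\mathcal C|}{D^{m-2\mu}}\ge\frac{D^{2\mu}}{\beta^\mu}=\Omega(D^\mu)=\Omega\big(t^{\kappa\ell/(\ell+2)}\big).
\]
The matrix has at least $\Gamma$ blocks, so its rank is at least $\Gamma$.

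\medskip
\emph{Step 3: parts (b) and (c).} Mark the $m$ leaves $Z_{1,1},\ldots,Z_{m,1}$ of a composition scheme. Descend from the root, always to a child with the most marked leaves, until at most $2m/3$ of them remain. More than $m/3$ then remain. So we are at an inner node, and its marked leaves form a balanced set $J$. Let $R$ be the length of its vector.

The output is linear in this vector, with coefficients depending only on the other leaves. Give the leaves point masses, corresponding to arbitrary $\xi$ and $e$. Then the output, which is $\ind\{T_e>t\}$ in (b) and $T_e$ in (c), is a sum of $R$ terms. Each term is a function of the lifetimes below the node times a function of the remaining lifetimes.

Multiply by $\prod_i(-1)^{e_i}$, and sum over all $e_i$ and all $\xi_{j,i}$ with $i\ge2$. Each of these variables belongs to a single leaf, so the result is again a sum of $R$ such products. By (\ref{read1}), (\ref{read2}) and (\ref{event}), it equals $\ind\{(\xi_{1,1},\ldots,\xi_{m,1})\in\mathcal C\}$. Step 2 gives $R\ge\Gamma$.

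\medskip
\emph{Step 4: lowest-order terms.} For part (a), take $e=0$ and a subtraction-free formula of length $S$. Introduce positive variables $z_{j,u}$, $1\le j\le m$, $1\le u<D$, and put $z_{j,0}=1$. For $\theta>0$, let $P(\xi_{j,i}=u)$ be proportional to $z_{j,u}\theta^{ua_{j,1}}$ if $i=1$, and to $\theta^{ua_{j,i}}$ if $i>1$. The normalizing constants tend to 1 as $\theta\to0$.

The event $\{T_0>t\}$ means that $Y_i\ge y_i$ for all $i$, and $\sum_iY_i$ differs from $\sum_{j,i}\xi_{j,i}a_{j,i}$ by a constant. So on this event the latter sum takes its least value, $\omega$ say, exactly when $Y=y$. By (\ref{event}), as $\theta\to0$,
\[
P(T_0>t)=\theta^\omega\big(f(z)+o(1)\big),\qquad f(z)=\sum_{c\in\mathcal C}\prod_{j=1}^mz_{j,c_j}.
\]
Every non-zero quantity in the formula has the form $\theta^{\omega'}(\phi(z)+o(1))$, where $\phi$ is a non-zero polynomial with non-negative coefficients. Indeed, for an input, $\phi$ is a constant or a single variable. Under multiplication the polynomials $\phi$ are multiplied. Under addition they are added if the powers of $\theta$ agree, and otherwise the one with the lower power is kept. It follows that $f$ can be computed from the variables $z_{j,u}$ and non-negative constants with at most $S$ additions and multiplications.

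\medskip
\emph{Step 5: splitting the computation of $f$.} For a polynomial $\phi$, let $I(\phi)$ be the set of $j$ such that some $z_{j,u}$ occurs in $\phi$. Suppose that the output has $|I|>2m/3$, and consider the first result with this property. One of its arguments, $\phi$, has $m/3<|I(\phi)|\le2m/3$. In particular, $\phi$ is itself the result of an operation.

Replace that operation by the constant 0. The output decreases by $\phi\psi$ for some polynomial $\psi$ with non-negative coefficients. Nothing cancels, so every monomial of $\phi\psi$ occurs in $f$. A monomial of $f$ has degree at most one in the variables with a given first index, so $I(\phi)$ and $I(\psi)$ are disjoint. The monomials of $\phi\psi$ therefore correspond to a product set in $\mathcal C$, possibly empty, for the balanced set $J=I(\phi)$.

Repeat this with the modified computation. After at most $S$ repetitions the output has $|I|\le2m/3$. Its monomials then form one more product set, for any balanced $J\supset I$. Thus $\mathcal C$ is covered by at most $S+1$ product sets, and Step 2 gives $S+1\ge\Gamma$. Each lifetime used takes at most $D$ values, so (a) follows.\hfill$\qedsymbol$

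\bigskip
\noindent{\it Proof of Theorem \ref{two}:}
Computing the permanent of an $m\times m$ matrix $A=(A_{il})$ of zeros and ones is \#P-hard \cite{V79}. We may assume that $A$ has no zero row. Put $q_1=1-g_1$ and $q_2=1-g_2$, so that $q_1<q_2$. Let $\Lambda=O(m\log m)$ be the least positive integer with $m^m(q_1/q_2)^\Lambda\le1/4$. Take $k=n=r=2m$ and $t=2\Lambda m$. For $i,l=1,\ldots,m$ let
\[
X_{m+l}=2\Lambda l,\qquad P(X_i=2\Lambda l)=A_{il}(q_1q_2)^{\Lambda l}/C_i,
\]
where $C_i$ is a normalizing constant. These data have polynomial size.

All $n$ positions start at or below $t$, and there are only $n$ standby units. Hence $T>t$ if and only if every unit carries its position past $t$, that is, $X_{j:n}+Z_j>t$ for all $j$.

Suppose that $X_i=2\Lambda\pi(i)$ for $i\le m$, where $\pi$ maps $\{1,\ldots,m\}$ to itself. Let $x_1\le\cdots\le x_{2m}$ be the sorted list of $1,\ldots,m,\pi(1),\ldots,\pi(m)$, and put $\Delta(\pi)=\sum_{j=1}^m(x_{2j}-x_{2j-1})$. The conditional probability of $T>t$ is
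\[
\prod_{j=1}^mq_1^{t+1-2\Lambda x_{2j-1}}q_2^{t+1-2\Lambda x_{2j}}=(q_1q_2)^{m(t+1)-\Lambda(x_1+\cdots+x_{2m})}\Big(\frac{q_1}{q_2}\Big)^{\Lambda\Delta(\pi)}.
\]
Since $x_1+\cdots+x_{2m}=m(m+1)/2+\sum_i\pi(i)$, averaging over $\pi$ gives
\begin{equation}\label{perm}
P(T>t)=C\sum_\pi\Big(\frac{q_1}{q_2}\Big)^{\Lambda\Delta(\pi)}\prod_{i=1}^mA_{i\pi(i)},\qquad C=\frac{(q_1q_2)^{m(t+1)-\Lambda m(m+1)/2}}{C_1\cdots C_m}.
\end{equation}
The non-negative integer $\Delta(\pi)$ vanishes exactly when every number occurs in the list an even number of times. This means that $\pi$ takes each of the $m$ values an odd number of times, that is, $\pi$ is a permutation. Therefore
\[
0\le P(T>t)/C-\operatorname{per}A\le m^m(q_1/q_2)^\Lambda\le1/4.
\]
So $\operatorname{per}A$ is determined by any approximation of $P(T>t)$ with error at most $C/5$. The rational number $C$ is computable in polynomial time, which proves the claim for $P(T>t)$.

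Now add, in series, $r+1$ active components with a constant lifetime $s\ge1$. No new position is served while some position is below $s$, and at least one of them is never served. Hence the new system has lifetime $\min(T,s)$. Since
\[
E\min(T,t+1)-E\min(T,t)=P(T>t),
\]
two expected lifetimes with error at most $C/10$ determine $\operatorname{per}A$. All active lifetimes are positive, so the same is true of the functions in (\ref{mrl}) at time 0.\hfill$\qedsymbol$

\bigskip
\noindent{\it Proof of Theorem \ref{approx}:}
Given $v_1,\ldots,v_m\in\{0,1\}^k$, it is NP-complete to decide whether some of them sum to $b=(1,\ldots,1)$. This is the exact cover problem \cite{K}. Use Appendix \ref{A} with $D=2$, $B=m$, $e=0$ and $t=(m+2)L-1$, which is polynomial in $k$ and $m$. By (\ref{subset}), it suffices to decide, for each of the polynomially many targets $y=y^{s,w}$ in (\ref{target}), whether $Y=y$ is possible.

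Let $\theta=2^{-km-3}$ and $P(\xi_{j,i}=1)=\theta^{a_{j,i}}/(1+\theta^{a_{j,i}})$. These numbers have polynomially many digits. Each outcome $\xi$ has probability $C\theta^{\sum_i(Y_i-y_i)}$, where $C$ does not depend on $\xi$ and is computable in polynomial time. Recall that $T>t$ means $Y_i\ge y_i$ for all $i$. If $Y=y$ is possible, then $P(T>t)\ge C$. Otherwise $P(T>t)\le2^{km}C\theta=C/8$. An approximation within a factor of 2 separates the two cases.

For the failure probability, append $k-1$ further standby units with lifetime $2L$. Before they are used, the positions have the values $t+1+Y_i-y_i$, which differ by less than $2L$. So these units go to the $k-1$ smallest positions, and $T=t+1+\max_i(Y_i-y_i)$. Now $T\le t+1$ means that $Y_i\le y_i$ for all $i$, and the same argument applies with $\theta$ replaced by $1/\theta$ in the distributions.\hfill$\qedsymbol$

\bigskip
\noindent{\it Proof of Theorem \ref{one}:}
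Suppose that such an algorithm exists. We may take $\varepsilon<1$. Let the two lists be $b^{(0)},\ldots,b^{(\nu-1)}$ and $b^{(\nu)},\ldots,b^{(2\nu-1)}$. Append a zero coordinate to every vector, and let $n\ge2$ be the new dimension. Put $N=2\nu$ and, for $0\le u<N$,
\[
F_i(u)=\frac{u+1}{N+1}+\theta\delta_i(u),\qquad
\delta_i(u)=\begin{cases}1-b_i^{(u)}&\text{if }u<\nu,\\ b_i^{(u)}-1&\text{if }u\ge\nu,\end{cases}
\]
with $F_i(N)=1$ and $0\le\theta\le1/(4(N+1)^2)$. These are distribution functions, since their increments are at least $1/(N+1)-2\theta>0$. They are also IFR. Indeed, $(N+1)\bar F_i(u)$ is within $\eta=1/(4(N+1))$ of $j=N-u$, and for $1\le j\le N$,
\[
(j-\eta)^2-(j+1+\eta)(j-1+\eta)=1-4j\eta\ge0.
\]

Consider the polynomial
\[
\Phi(\theta)=\sum_{0\le u\le t<N}\ \prod_{i=1}^n\big(F_i(u)+\bar F_i(t)\big)=\sum_{j=0}^n\ \sum_{0\le u\le t<N}K_j(u,t),
\]
of degree at most $n$. A pair $(u,t)$ contributes $\prod_i(\delta_i(u)-\delta_i(t))$ to $[\theta^n]\Phi$. If $u$ and $t$ belong to the same list, the appended coordinate makes this product zero. Otherwise it equals $\prod_i(2-b_i^{(u)}-b_i^{(t)})$, which is positive for orthogonal vectors and zero for all others. Hence an orthogonal pair exists if and only if $[\theta^n]\Phi>0$.

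It remains to evaluate $\Phi$ at $\theta=s/Q$, $s=0,\ldots,n$, where $Q=4n(N+1)^2$, and to interpolate. The terms $j=0$ and $j=n$ reduce to single sums, because $K_0$ depends only on $u$ and $K_n$ only on $t$. For $1\le j<n$, take $k=j+1$ and $Z_1$ uniform on $\{0,\ldots,N\}$. By (\ref{double}), the $j$th term equals $(N+1)(E\,X_{n-k+2:n}-E\,T)$.

All input probabilities are multiples of $1/Q$, so $E\,T$ is a multiple of $Q^{-n-1}$. Running the algorithm with $d=Q^{-n-1}/3$ therefore gives it exactly, and $\log(1/d)=O(n\log(nN))$. Fewer than $n^2$ runs are needed, and the remaining work takes time $N(n\log N)^{O(1)}$. The total time is $\nu^{2-\varepsilon/2}n^{O(1)}$, contrary to the conjecture.\hfill$\qedsymbol$

\end{document}
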